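# The optimal asymptotic on-line ratio for packing with monotone cost and D ≥ 2 cuts per item

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carli, Henriot, Cohen and Tomasik modeled energy-aware load distribution as a packing problem in which bins have different capacities and costs, and each item may be cut at most $D$ times. They obtained the on-line asymptotic ratio $4/3$ for linear cost and the off-line ratio $2$ for monotone cost.

For every $D\ge2$ we determine the infimum of the asymptotic ratios which can be guaranteed on-line for all sets of bins with monotone cost. It equals $1+r$, where $r\in(0,\frac1{2D+2})$ solves
$$(D+1)\,r\left(2+\ln\frac{1+r}{2(D+1)r}\right)=1 .$$
For $D=2$ this is about $1.1475$. Deterministic algorithms come arbitrarily close to this value, and randomized ones cannot beat it, even for identical bins.

For $D=1$ and monotone cost we obtain the ratio $5/4$, which is optimal in bounded space, and a general lower bound above $1.2121$. Off-line, we give an asymptotic approximation scheme for monotone cost and every $D\ge1$.

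## I. Introduction

The operator of a private Cloud pays for each running server, however lightly it is loaded. Carli et al. [1] described this situation by the Variable-Sized Bin Packing with Cost and Item Fragmentation Problem (VS-CIF-P). We keep their hypotheses:

1. a task may be spread over at most $D+1$ servers;
2. servers come in several capacities;
3. the cost is monotone, so a unit of capacity is cheapest on the largest server.

Their on-line algorithm CFFf has, for linear cost, a cost of at most $4/3$ times the total item size plus two largest bins [1, Theorem 5]. Their off-line algorithm has ratio $2$ [1, Theorem 4]. They left open both a better factor and an on-line analysis for monotone cost.

We begin in Subsection III-A with identical bins, for which we prove a lower bound $\rho_D$ on the asymptotic on-line ratio. We also see that for $D=1$ the factor $4/3$ cannot be lowered as long as the cost is compared with the total size. Subsection III-B therefore gives a finer estimate of the optimum.

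All our algorithms allow monotone cost, and all their guarantees are asymptotic. Subsection IV-A reaches the ratio $1+\frac1{2D+2}\le\frac54$ with three open bins. Subsection IV-B replaces the off-line ratio $2$ by $1+\varepsilon$. Our main result, in Subsection IV-C, is an on-line algorithm with ratio $\rho_D+\varepsilon$ for every $D\ge2$. We do not determine the best on-line ratio for $D=1$. Section V compares the guarantees numerically, and Section II fixes the notation while reviewing earlier work.

## II. Related Works

Let $L=(s_1,\dots,s_n)$ be a list of item sizes, $S_L$ their sum, and $\mathrm{OPT}(L)$ the least cost of packing them. An algorithm has *asymptotic ratio* $R$ if its cost is at most $R\cdot\mathrm{OPT}(L)+o(\mathrm{OPT}(L))$. For a randomized algorithm we take the expected cost on a fixed list. An on-line algorithm places each item irrevocably before seeing the next. It works in *bounded space* if only a bounded number of used bins remain available between arrivals.

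For classical on-line bin packing, Balogh et al. proved the lower bound $1.54278$ and the upper bound $1.57829$ [2]. A refinement of the latter is reported in [3].

We borrow several ideas from this area. Size classes and weights are used as by Lee and Lee [4]. Keeping room for future items larger than $1/2$, and proving lower bounds by comparing continuations of a prefix, go back to Yao [5]. Choosing the weights according to the smallest unmatched reservation follows Seiden [6].

### A. Variable-Sized Bin Packing with Cost

There are $m$ classes of bins, with capacities $b_j$, costs $c_j$ and unlimited supply. The cost is *linear* if $c_j=b_j$. It is *monotone* if $b_i>b_j$ implies $c_i\ge c_j$ and $c_i/b_i\le c_j/b_j$.

Without cuts, on-line bounds for linear cost appear in [7], and asymptotic approximation schemes in [8], [9]. Our scheme uses the linear grouping of Fernandez de la Vega and Lueker [10] and a layering argument in the manner of Baker [11].

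### B. Bin Packing with Item Fragmentation

The models of [12], [13] charge for each cut or limit the total number of cuts. In memory allocation [14], [15], the limit is on the number of fragments *in a bin*. Epstein, Levin and van Stee [15] gave approximation schemes for that problem. The representation of a packing by a forest comes from this line of work.

We use Next Fit with Cuts (NFC) [12], [1]. It pours an item into the current bin and, whenever that bin is full, cuts the item and continues in a new largest bin.

### C. Survey conclusions

The results above do not cover a limit on the cuts of *each item*. For that constraint, the guarantees of [1] are the best we know of.

## III. Problem Definitions and Analysis

**Definition 1 (VS-CIF-P [1], optimization form).**

**Input:** a list $L$, bin classes with monotone cost, and a limit $D\ge1$, all given by natural numbers.

**Goal:** cut each item into at most $D+1$ fragments and pack the fragments into bins of least total cost.

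We write $k=D+1$. We scale sizes and costs so that the largest bin has capacity and cost $1$, and call it a *unit bin*. Monotonicity gives $b_j\le c_j\le1$, so $S_L\le\mathrm{OPT}(L)$. We consider feasible instances, that is, $s_i\le k$ for all $i$.

Sizes are now multiples of $1/C$, where $C$ is the original largest capacity. Our on-line algorithms only create fragments which are such multiples, while the lower bounds allow arbitrary fragments. Off-line there is no difference: once the bins used by each item are fixed, the fragment sizes solve a flow problem, which has an integral solution.

### A. Auxiliary Problem

We first consider a single class of bins. For $x\ge0$ put
$$G(x)=\int_0^1\min\left\{1+x,\ \frac{kx}{\min(y,1/2)}\right\}dy .$$
This function is continuous and strictly increasing. For $0<x\le\frac1{2k}$ it equals $kx\left(2+\ln\frac{1+x}{2kx}\right)$, so $G(\frac1{2k})>1$. Splitting the integral at $1/2$ gives $G(x)\le\frac{1+x}2+kx$, so $G(\frac1{2k+1})\le1$. Hence $G(r)=1$ has a unique solution, and
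$$\frac1{2k+1}\le r<\frac1{2k}.\tag{1}$$
We put $\rho=\rho_D=1+r$.

**Theorem 1.** *Fix $D\ge1$ and $R\ge1$. The following holds for a single class of bins whose capacity $C$ is even and sufficiently large.*

*(a) If $R<\rho_D$, no on-line algorithm, even a randomized one, has asymptotic ratio $R$.*

*(b) If $R<1+\frac1{2k}$, no bounded-space algorithm has asymptotic ratio $R$.*

*(c) If $R<1+\frac1{2k-1}$, the difference $\mathrm{OPT}(L)-R\,S_L$ is unbounded above.*

*Proof.* Call an item of size $1/C$ a *grain*. Let $y\in(0,1/2)$ be a multiple of $1/C$. An item of size $k-y$ must have exactly $k$ fragments, each of size at least $1-y>1/2$. So $N$ such items occupy $kN$ distinct bins. They can be packed so that these bins also hold grains of total size $Ny$.

For (b) and (c), take $y=\frac12-\frac1C$. The $N$ items alone give $\mathrm{OPT}/S_L=k/(k-y)$, which proves (c). Now let grains of total size $Ny$ follow them. A bounded-space algorithm needs $Ny-O(1)$ further bins, while the optimum remains $kN$. This proves (b).

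For (a), suppose that the ratio $R=1+x$ is achieved. Present grains of integer total size $V$, and let $H(y)$ be the expected number of bins whose load then exceeds $y$. The function $H$ is non-increasing, and
$$\int_0^1H(y)\,dy=V,\qquad H(0)\le(1+x)V+o(V).$$
For a multiple $y\in(0,1/2)$ of $1/C$, continue the list with $N=\lceil V/y\rceil$ items of size $k-y$. The optimum is $kN$. Bins with load above $y$ cannot receive any of the new fragments, so the expected cost is at least $kN+H(y)$. Therefore $H(y)\le kxV/y+o(V)$.

For real $y$ put $y_C=\min\{\lfloor Cy\rfloor/C,\frac12-\frac1C\}$. Letting $V\to\infty$ gives
$$1\le\int_0^1\min\{1+x,\ kx/y_C\}\,dy,$$
where the second term is omitted when $y_C=0$. As $C\to\infty$, the integral tends to $G(x)$ by bounded convergence. Since $x<r$, we have $G(x)<1$, a contradiction for large $C$. ∎

### B. Main Problem

We return to arbitrary classes with monotone cost. An item of size $s$ is

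- *small* if $s\le\frac12$,
- *medium* if $\frac12<s\le D$,
- *large* if $D<s\le D+\frac12$,
- *huge* if $s>D+\frac12$.

For a huge item, let $c^*(s)$ be the least cost of $k$ bins of total capacity at least $s$. Then $s\le c^*(s)\le k$. This value can be found by enumeration for fixed $D$, or tabulated by dynamic programming in time polynomial in $D$, $m$ and $C$.

For the other items, let
$$u(s)=\min\{s,\ \tfrac12\lfloor2(k-s)\rfloor\}.$$
Note that $u(s)\le k/2$, and that $u(s)=1/2$ for large items. Given $\alpha,\beta\ge0$, define the weight
$$w(s)=\begin{cases}\alpha s+\beta c^*(s)&\text{for a huge item,}\\ (\alpha+\beta)s-\beta u(s)&\text{otherwise.}\end{cases}$$

**Lemma 1.** $\sum_{s\in L}w(s)\le(\alpha+\beta)\,\mathrm{OPT}(L)$.

*Proof.* Fix an optimal packing. Assign to each item the bins containing one of its fragments larger than $1/2$. No bin is assigned twice. A huge item receives $k$ bins, which cost at least $c^*(s)$.

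Suppose another item has $j$ fragments of size at most $1/2$, with total size $v\le j/2$. Then $s\le j/2+k-j$, so $j\le\lfloor2(k-s)\rfloor$ and $v\le u(s)$. The bins assigned to it have total capacity, and hence cost, at least $s-u(s)$. Thus
$$\sum_{\text{huge}}c^*(s)+\sum_{\text{others}}(s-u(s))\le\mathrm{OPT}(L).$$
Multiply this by $\beta$ and add $\alpha S_L\le\alpha\,\mathrm{OPT}(L)$. ∎

## IV. Algorithms

### A. Cut and Harmonic Fit (CHF) in Bounded Space

CHF maintains three streams of unit bins, each with one open bin.

- Small and medium items go to the first stream by NFC. Such an item opens at most $D$ bins, so it has at most $k$ fragments.
- A large item of size $D+x$ fills $D$ new unit bins. Its remainder $x$ is packed uncut by Next Fit, in the second stream if $x\le1/3$ and in the third otherwise.
- A huge item is packed alone at cost $c^*(s)$.

A closed bin of the second stream has load above $2/3$. A closed bin of the third holds two remainders. Hence, up to an additive $2$, the cost of the large items is covered by charging each of them
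$$D+\min\{3x/2,\ 1/2\}.\tag{2}$$

**Theorem 2.** *For monotone cost and every $D\ge1$,*
$$\mathrm{CHF}(L)\le\min\left\{\left(1+\tfrac1{2D+1}\right)S_L,\ \left(1+\tfrac1{2D+2}\right)\mathrm{OPT}(L)\right\}+3 .$$

*Proof.* Charge $s$ to a small or medium item, $s+x/2$ to a large one, and $c^*(s)$ to a huge one. This covers the cost up to an additive $3$.

Each charge is at most $(1+\frac1{2D+1})s$. For a huge item this follows from $c^*(s)\le k$ and $s>k-\frac12$. For a large one it follows from $x/2\le\frac14\le\frac{D}{2D+1}$.

For the second bound, take $\alpha=1$ and $\beta=\frac1{2k}$. By Lemma 1 it suffices that each charge is at most $w(s)$. This is clear for small and medium items. For huge items it follows from $(1-\beta)c^*(s)\le k-\frac12<s$. For large items it reads $x/2\le(D+x-\frac12)/(2k)$, which holds at $x=0$ and $x=\frac12$, and hence in between. ∎

By Theorem 1, the first factor is optimal, and the second is optimal in bounded space.

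### B. Off-line Approach to the Main Problem

Let $\varepsilon=1/q$ for an integer $q\ge2$. If $D\ge q$, we run CHF with each huge item in $k$ unit bins. The proof of the first bound of Theorem 2 still applies and gives cost at most $(1+\varepsilon)S_L+3$. We may therefore assume $k\le q$.

Put $K=q^{6q+1}$. A *block* is a collection of at most $K$ bins and items in total, whose items can be packed into its bins with the following relaxation. Each item may *export* one of its at most $k$ fragments, that is, leave it unpacked, if this fragment has size at most $\varepsilon^3$.

**Algorithm 1 (block scheme).**

1. Discard the classes of capacity below $\varepsilon$. Set aside the *tiny* items, of size below $\varepsilon^2$.
2. Sort the other $N$ items by decreasing size and form consecutive groups of $\lceil\varepsilon^4N\rceil$ items, the last possibly shorter. Give each item of the first group $k$ unit bins. Round each remaining item up to the largest size in its group. Let $S'$ be the total size of the rounded and tiny items.
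3. List all blocks made of rounded sizes, including those without items. Find non-negative real multiplicities of least cost which provide enough places for each rounded size and a total capacity of at least $S'$. Round up a basic optimal solution of this linear program, and put the items into their places.
4. Put the tiny items uncut into the remaining room by First Fit. Pack those left over, and the exported fragments, uncut into new unit bins by Next Fit.

**Lemma 2.** *A packing of cost $P$ can be turned into blocks containing the same items, with total cost at most $(1+\varepsilon)P$ and no smaller total capacity.*

*Proof.* Join each item to the bins containing a part of it. On a cycle of this graph, alternately increase and decrease the fragments by a common amount until one vanishes. Loads and item sizes are preserved. We may thus assume that the graph is a forest.

Root each tree at a bin. The depth of a bin is the number of bins above it. Every item whose fragment in its parent bin has size at most $\varepsilon^3$ exports that fragment, and the edge is deleted. Now each bin has at most $q^3$ children, and each item has at most $D<q$ children.

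For some residue modulo $q$, the bins whose depth has this residue cost at most $\varepsilon P$. Duplicate each of them and move the fragments of its children to the copy. Every resulting tree has height at most $2q$, and hence at most $K$ vertices. These trees are the blocks. ∎

**Theorem 3.** *For monotone cost and every $D\ge1$, the above method finds a packing of cost $(1+O(\varepsilon))\mathrm{OPT}(L)+O_\varepsilon(1)$. For fixed $\varepsilon$ its running time is polynomial in the input length and $D$.*

*Proof.* In an optimal packing, move the fragments lying in bins of capacity below $\varepsilon$ into unit bins by Next Fit. The result costs at most $(1+2\varepsilon)\mathrm{OPT}(L)+1$ and has capacity at least $S_L\ge S'$. Each rounded item can take the place of a distinct item of the preceding group. By Lemma 2, the linear program has value $(1+O(\varepsilon))\mathrm{OPT}(L)+O(1)$.

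There are at most $q^4+1$ constraints besides non-negativity, so rounding up adds at most $K(q^4+1)$. Since $N\le S_L/\varepsilon^2$, the first group costs at most $\varepsilon S_L+q$, and the exported fragments have total size at most $\varepsilon S_L$.

Before Step 4, the free room is at least the total size of the tiny items. If one of them is left over, each bin ends with room below $\varepsilon^2$, which is at most $\varepsilon$ times its cost. The leftover size is therefore at most $\varepsilon$ times the cost of the blocks. Next Fit costs at most twice the size it packs, plus one. This proves the cost bound.

There are at most $(m+q^4+1)^K$ candidate blocks. Each is tested by enumerating which items export and which bins each item uses, and then solving a flow problem. ∎

### C. On-line Approach to the Main Problem for D ≥ 2

CHF loses because small items never share a bin with huge ones. Our algorithm Cut, Reserve and Match (CRM) fills some bins only partly, with the distribution of loads suggested by the proof of Theorem 1(a).

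From now on $k\ge3$. Put $\gamma=kr$ and $\nu=\rho-2\gamma=1-(2k-1)r$. By (1),
$$0<\nu\le\frac2{2k+1}\le2r,\qquad \nu\le\frac27,\qquad\frac\gamma\rho\ge\frac{k}{2k+2}\ge\frac38 .\tag{3}$$
Fix an integer $M\ge1$ and define the thresholds
$$t_i=\frac{\gamma}{\rho-i\nu/M},\qquad i=0,\dots,M .$$
Thus $3/8\le t_0<\dots<t_M=1/2$. The equation $G(r)=1$ yields
$$\frac\nu M\sum_{i=1}^Mt_i\ \ge\int_0^\nu\frac{\gamma\,dz}{\rho-z}=\gamma\ln\frac\rho{2\gamma}=1-2\gamma .\tag{4}$$

**Reserves.** A *reserve of level* $i\in\{1,\dots,M\}$ is a space booked for small or medium items in a unit bin. Its size is $t_i$ rounded up to a multiple of $1/C$. Successive reserves receive the levels $M,M-1,\dots,1,M,M-1,\dots$, and each descent from $M$ to $1$ is a *cycle*.

An item of size close to $D$ has hardly any cuts to spare. We therefore let a small or medium item ask for only $\nu f(s)$ reserves, where
$$f(s)=\min\{u(s),\ 3(D-s)\}.$$
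The small items have their own counter, initially $0$, and their own NFC stream of *ordinary* unit bins. So do the medium items. The sequence of levels is shared.

**Hosts.** For a huge item write $y=k-s$ and $\sigma=k-c^*(s)$. Both lie in $[0,1/2)$. The *level* $j$ of the item is the number of thresholds $t_1,\dots,t_M$ which are at most $y$. Hence $j<M$ and $y<t_{j+1}$. Its *group* is the pair $(j,\lfloor2M\sigma\rfloor)$. Both coordinates are non-decreasing in $y$, so fewer than $2M$ groups occur. The first, third, fifth, … items of each group are called *hosts*.

**Algorithm 2 (CRM).** An arriving item of size $s$ is treated according to its category.

1. *Small.* Add $\nu f(s)$ to its counter. If the counter is at least $1$ and no reserve is unfinished, subtract $1$ and open a reserve. If there is now an unfinished reserve, put as much of the item as fits into it. Pack the rest by NFC.
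2. *Medium.* Add $\nu f(s)$ to its counter. Let $t$ be the size of the next reserve, and let $g\in[0,1)$ be the room in the current ordinary bin ($g=0$ if there is none). If the counter is at least $1$ and $s-t\le g+D-1$, subtract $1$, open the reserve and fill it with one fragment. Pack the rest by NFC.
3. *Large.* Proceed as in CHF.
4. *Huge, not a host.* Pack it alone at cost $c^*(s)$.
5. *Host of level $j$.* Fill $D$ new unit bins. Put the last fragment, of size $1-y$, into the bin of a free reserve of the highest available level $i\le j$. If there is none, use a new unit bin; the host is then *waiting*.

To *open* a reserve of level $i$, book it in the last bin of a waiting host of level at least $i$. If there is none, use a new unit bin; the reserve is then *free*. A host and a reserve which share a bin are *matched*, and cease to be waiting or free.

The packing is feasible. A small item has at most $3\le k$ fragments. A medium item is large enough to fill any reserve, and the test in Step 2 ensures that its rest needs at most $D$ fragments. A host of level $j\ge i$ leaves room $y\ge t_i$. This room is a multiple of $1/C$, so a reserve of level $i$ fits into it. The rules also maintain the following invariant.

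> (I) The level of every waiting host is below the level of every free reserve.

We first show that the limit on cuts does not hold up the production of reserves.

**Lemma 3.** *Both counters always lie in $[0,2)$.*

*Proof.* Consider the items of one category. Call an item *delayed* if its counter is at least $1$ after the addition, but it opens no reserve. We claim that a run of consecutive delayed items, possibly empty, together with the next item adds less than $1$ to the counter. By induction, the counter is then below $1$ after each non-delayed item, and below $2$ at all times.

Delayed small items of one run are poured into the same reserve, and all but the last fit entirely. Together with the next item, they have size at most $1+\frac12+\frac12$. They add at most $2\nu<1$.

A delayed medium item satisfies $s-g>D-1+t$. NFC thus opens exactly $D$ bins and changes the room from $g$ to $g+D-s<1-t\le5/8$. Hence $\sum(D-s)<5/8$ over a run, and $\sum f(s)<15/8$. The next item has $f(s)\le k/2$. By (3), the total addition is less than $(k+15/4)/(2k+1)$, which is below $1$ for $k\ge3$. ∎

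**Theorem 4.** *For monotone cost, every $D\ge2$ and every integer $M\ge1$,*
$$\mathrm{CRM}(L)\le\left(\rho_D+\frac1M\right)\mathrm{OPT}(L)+3M+8 .$$

*Proof.* Let $T$ be the lowest level of a reserve which is free at the end, with $T=M$ if there is none. We use the weights of Lemma 1 with
$$\alpha=\frac\gamma{t_T},\qquad\beta=\frac{T\nu}M .$$
Then $\alpha+\beta=\rho$ and $\beta\le\nu$. The cost consists of the bins of large items, the bins of huge items (including those shared with reserves), the bins of free reserves, and the ordinary bins. We bound these in turn.

*Large items.* Let $s=D+x$. Since $\beta\le2r$, $r\ge\frac1{2D+3}$ and $D\ge2$,
$$w(s)-s=rs-\frac\beta2\ge\frac{D-1+x}{2D+3}\ge\frac{1+x}7 .$$
This is at least $x/2$ for $x\le1/3$, and at least $1/2-x$ for $x\ge1/3$. So the charge (2) is at most $w(s)$. The large items cost at most their weight plus $2$.

*Huge items.* Here $w(s)=k+\gamma-\alpha y-\beta\sigma$. Pair each host with the next item of its group. Let their common level be $j$, and their parameters $(y,\sigma)$ and $(y',\sigma')$. The pair costs $2k-\sigma'$. Its cost minus its weight is
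$$\alpha(y+y')-2\gamma+\beta(\sigma-\sigma')-(1-2\beta)\sigma'\ \le\ d_j+\frac1M,$$
where
$$d_j=2\max\{0,\ \alpha t_{j+1}-\gamma\}.$$
We have $d_j\le\rho-2\gamma<1$, and $d_j=0$ for $j<T$. If a host has level $j\ge T$, then $T<M$, so a free reserve of level $T$ exists at the end. By (I), the host is matched. We may therefore charge every positive $d_j$ to the reserve of the host.

Fewer than $2M$ hosts are unpaired, and each exceeds its weight by at most $k-s<1/2$. Apart from the charges $d_j$, the huge items thus cost at most their weight plus $S_{\rm huge}/M+M$, where $S_{\rm huge}$ is their total size.

*Reserves.* Charge $1$ to each reserve which is free at the end, to pay for its bin. Every reserve now carries a charge of at most $1$.

Consider a complete cycle. Its reserve of level $M$ is never matched. Let $\theta\ge T$ be the lowest level in this cycle which is free at the end. The reserves of lower level in the cycle were opened later than the one of level $\theta$, so they were matched while that one was free. Their hosts have levels $j<\theta$. For a waiting host this follows from (I), and for an arriving host from the choice of the highest available level.

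Each of these $\theta-1$ reserves is therefore charged at most
$$2(\alpha t_\theta-\gamma)=2t_\theta\,\frac{(\theta-T)\nu}M\le\frac{\theta-T}M .$$
The whole cycle is charged at most $(M-\theta+1)+(\theta-T)=M-T+1$.

Let $Q$ be the number of complete cycles and put $F_0=QM/\nu$. Including the incomplete cycle, the charges total at most
$$Q(M-T+1)+M=(\nu-\beta)F_0+Q+M.\tag{5}$$

*Ordinary bins.* Let $S_0$ and $F$ be the sums of $s$ and of $f(s)$ over the small and medium items. The number of reserves is $\nu F$ minus the two counters. Lemma 3 gives
$$0\le\nu(F-F_0)\le M+3.\tag{6}$$
At most one reserve is unfinished, so by (4) the reserves hold a total size of at least $(1-2\gamma)F_0-1$. All but at most two ordinary bins are full. They therefore cost at most $S_0-(1-2\gamma)F_0+3$.

Add (5) to this, and use $2\gamma+\nu=1+r$ and then (6). The ordinary bins and the charges together amount to at most
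$$S_0+(r-\beta)F_0+Q+M+3\ \le\ S_0+(r-\beta)F+\frac{S_0}M+2M+6.\tag{7}$$

It remains to check that $s+(r-\beta)f(s)\le w(s)$ for each small or medium item. Writing $u=u(s)$ and $f=f(s)$, this means
$$\beta(u-f)\le r(s-f).$$
If $f=u$, the inequality is clear. Otherwise $f=3(D-s)<u\le D-s+1$. Then $D-s<1/2$, and so $u\le1$. It follows that
$$s-f=D-\tfrac43f\ge2(1-f)\ge2(u-f),$$
which suffices because $\beta\le2r$. So (7) is at most the weight of the small and medium items plus $S_0/M+2M+6$.

Summing the estimates gives
$$\mathrm{CRM}(L)\le\sum_{s\in L}w(s)+\frac{S_L}M+3M+8 .$$
Lemma 1 and $S_L\le\mathrm{OPT}(L)$ complete the proof. ∎

Theorems 1(a) and 4 together give:

**Theorem 5.** *For every $D\ge2$, the infimum of the asymptotic ratios which can be guaranteed on-line for all sets of bin classes with monotone cost is $\rho_D$. The value is the same for linear cost, and the same for deterministic and randomized algorithms.*

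## V. Performance Evaluation

The table lists the proved asymptotic on-line ratios, rounded to four decimals. They are worst-case guarantees; we report no experiments.

| $D$ | CFFf [1], linear cost | CHF, monotone cost | CRM as $M\to\infty$, monotone cost | Lower bound $\rho_D$ |
|---|---|---|---|---|
| 1 | 1.3333 | 1.2500 | not covered | 1.2122 |
| 2 | 1.3333 | 1.1667 | 1.1475 | 1.1475 |
| 3 | 1.3333 | 1.1250 | 1.1134 | 1.1134 |
| 4 | 1.3333 | 1.1000 | 1.0922 | 1.0922 |
| 8 | 1.3333 | 1.0556 | 1.0529 | 1.0529 |

The additive terms are $2$, $3$ and $3M+8$ largest bins for CFFf, CHF and CRM, respectively.

## VI. Conclusions and Perspectives

For monotone cost, we have determined the best asymptotic on-line ratio of the VS-CIF-P for every $D\ge2$, and the best bounded-space ratio for every $D\ge1$. Off-line, every asymptotic ratio above $1$ is achievable in polynomial time.

For $D=1$ the best on-line ratio lies between $\rho_1>1.2121$ and $5/4$. Our construction does not extend to this case, because an item of size close to $1$ cannot in general fill a prescribed reserve and still have a cut left for NFC. Closing this gap is the natural next step. Another is to allow costs for which the largest bin is not the most economical.

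## References

[1] T. Carli, S. Henriot, J. Cohen, J. Tomasik. A packing problem approach to energy-aware load distribution in Clouds. arXiv:1403.0493, 2014.

[2] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new and improved algorithm for online bin packing, ESA 2018; and A new lower bound for classic online bin packing, arXiv:1807.05554.

[3] K. Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367, 2026.

[4] C. C. Lee, D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM* 32, 1985.

[5] A. C. Yao. New algorithms for bin packing. *J. ACM* 27, 1980.

[6] S. S. Seiden. On the online bin packing problem. *J. ACM* 49, 2002.

[7] S. S. Seiden, R. van Stee, L. Epstein. New bounds for variable-sized online bin packing. *SIAM J. Comput.* 32, 2003.

[8] F. D. Murgolo. An efficient approximation scheme for variable-sized bin packing. *SIAM J. Comput.* 16, 1987.

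[9] L. Epstein, A. Levin. An APTAS for generalized cost variable-sized bin packing. *SIAM J. Comput.* 38, 2008.

[10] W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1, 1981.

[11] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[12] N. Menakerman, R. Rom. Bin packing with item fragmentation. WADS 2001.

[13] H. Shachnai, T. Tamir, O. Yehezkely. Approximation schemes for packing with item fragmentation. *Theory Comput. Syst.* 43, 2008.

[14] F. Chung, R. Graham, J. Mao, G. Varghese. Parallelism versus memory allocation in pipelined router forwarding engines. *Theory Comput. Syst.* 39, 2006.

[15] L. Epstein, A. Levin, R. van Stee. Approximation schemes for packing splittable items with cardinality constraints. *Algorithmica* 62, 2012.
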